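# Learning Noisy Perceptrons by a Perceptron in Linear Programming Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen showed that a perceptron subject to random classification noise can be learned in polynomial time by a hypothesis that is a perceptron. Her algorithm and its successors are polynomially slower in the dimension than the linear programming algorithms that solve the noise-free problem. We close this gap. For any fixed accuracy and noise level, our operation count matches that of fast interior-point methods on noise-free data, up to logarithmic factors.

More precisely, let $\chi$ be a distribution on $R^n$ contained in a halfspace with separation parameter $2^{-L}$, and let each example be negated with probability $\Delta<1/2$. We find a halfspace containing all but $\epsilon$ of $\chi$ in $\tilde O(n^{2.38}L)\cdot\mathrm{poly}(\epsilon^{-1},(1-2\Delta)^{-1})$ arithmetic operations. We also show that learning to constant accuracy is at least as hard as solving a dense system of linear equations.

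## 1. Introduction

In the perceptron problem we sample from a distribution $\chi$ on $R^n$ whose support lies in an unknown halfspace $\{\mathbf x:\mathbf h\cdot\mathbf x>0\}$. We seek a vector $\mathbf g$ with $\mathrm{Prob}_\chi\{\mathbf g\cdot\mathbf x\le0\}<\epsilon$. Learning a linear threshold function takes this form after appending a constant coordinate and multiplying each example by its label.

The *separation parameter* $\sigma$ is a lower bound on the cosine between $\mathbf h$ and the examples. We write $L=\lceil\log_2(2/\sigma)\rceil$. If the coordinates are $b$-bit integers, Cramer's rule gives a choice of $\mathbf h$ with $L=O(n(b+\log n))$.

Without noise, it suffices to solve a linear program on $\tilde O(n/\epsilon)$ examples. For fixed $\epsilon$, the interior-point methods of [12, 4] do this in $\tilde O(n^\omega L)$ operations. Throughout, $\omega$ is any constant larger than $\max\{\omega_0,\ 2.5-\alpha/2,\ 13/6\}$, where $\omega_0$ and $\alpha$ are the exponent and the dual exponent of matrix multiplication. In particular, one may take $\omega=2.38$.

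With *random classification noise* we sample instead from $\tilde\chi$, which negates each example independently with probability $\Delta<1/2$. Put $\beta=1-2\Delta$. We show that the dependence on $n$ and $L$ stays the same.

**Theorem 1.1** *Let $\epsilon,\zeta\in(0,1)$ and $\sigma\in(0,1]$. Suppose a unit vector $\mathbf h$ satisfies $\mathbf h\cdot\mathbf x>0$ on the support of $\chi$, and $\mathrm{Prob}_\chi\{\mathbf h\cdot\mathbf x<\sigma\|\mathbf x\|\}\le\epsilon/100$. Given $\epsilon,\zeta,\Delta,L$ and access to $\tilde\chi$, our algorithm finds, with probability at least $1-\zeta$, a vector $\mathbf g$ with $\mathrm{Prob}_\chi\{\mathbf g\cdot\mathbf x\le0\}<\epsilon$. It uses*
$$\tilde O\Big(\frac{nL}{\epsilon^4\beta^2}\Big)\ \text{examples}\qquad\text{and}\qquad \tilde O\Big(\frac L\epsilon\Big(\frac n{\epsilon^3\beta^2}\Big)^{\omega}\Big)\ \text{arithmetic operations.}$$

Here $\tilde O$ hides powers of $\log(2nL/(\epsilon\beta\zeta))$. For fixed $\epsilon$ and $\Delta$, the cost is $\tilde O(n^\omega)$ under any inverse-polynomial separation. It is $\tilde O(n^{\omega+1}b)$ for an arbitrary distribution on vectors of $b$-bit integers.

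The first noise-tolerant algorithm was Bylander's [7]. Its running time is polynomial in $1/\sigma$, and the modern methods of this kind [15, 8] use about $\sigma^{-2}$ examples. Blum, Frieze, Kannan, and Vempala [3] achieved polynomial time with a list of thresholds as the hypothesis. Cohen [11] obtained a single perceptron by means of the Ellipsoid algorithm. She asked whether an interior-point method could take its place.

Later algorithms that output a perceptron include the rescaling algorithm of Dunagan and Vempala [19] and the cutting-plane algorithm of Chen, Koehler, Moitra, and Yau [9]. The latter, following [16], also handles non-uniform noise. Like Cohen's, these algorithms make one cut, or one rank-one change of coordinates, at a time. Their analyses allow order $nL$ steps or more, each averaging at least $n$ examples of $n$ coordinates, and so do not give a bound below $n^3L$. To our knowledge, Theorem 1.1 is the first bound that is subcubic in $n$ and polynomial in $L$.

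A different line of work uses Forster transforms to remove the dependence on $b$ from the sample size [17] and from the operation count [18]. Its hypotheses are decision lists, and its bounds are larger polynomials in $n$. Those results are incomparable with ours.

Our algorithm gains its speed by making progress in many directions at once. With logarithmically many linear programs, each solved to only logarithmically many bits, we either find a good perceptron or identify an $\Omega(\epsilon)$ fraction of the sample that lies extremely close to the unknown hyperplane. A single change of coordinates then halves the length of an $\Omega(\epsilon)$ fraction of the distribution while hardly lengthening $\mathbf h$. This can happen only $O(L/\epsilon)$ times, whatever the dimension.

Section 2 collects the tools and outlines the algorithm. Section 3 shows how to find the points near the hyperplane. Section 4 uses them to prove Theorem 1.1. Section 5 gives the reduction from linear systems. Section 6 traces the origins of our techniques, and Section 7 lists questions that remain.

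## 2. Preliminaries and Outline

We count arithmetic operations on real numbers, including comparisons, square roots and coin tosses. Multiplication, inversion and Cholesky factorization of $n\times n$ matrices take $O(n^\omega)$ operations [6]. Unmarked norms are Euclidean. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The noise level is assumed known, and Section 3.6 removes this assumption.

Besides the Chernoff and Bernstein bounds, we use the relative deviation bound of Vapnik and Chervonenkis (see [1]) in the following form.

**Proposition 2.1** *Draw $m$ independent examples from a distribution on $R^n$. With probability at least $1-4(2m+1)^ne^{-\epsilon m/16}$, every $\mathbf g$ with $\mathrm{Prob}\{\mathbf g\cdot\mathbf x\le0\}\ge\epsilon$ has $\mathbf g\cdot\mathbf x\le0$ on at least $\epsilon m/2$ of them.*

### 2.1. Linear Programs of Low Precision

**Proposition 2.2** [12, 4] *Consider a feasible program $\min\{\mathbf c\cdot\mathbf z: A\mathbf z=\mathbf a,\ \mathbf z\ge0\}$ in $m$ variables, where $A$ has full row rank and every feasible point has $\|\mathbf z\|_1\le D$. For $0<\nu\le1$, a deterministic algorithm finds, in $O(m^\omega\log(m/\nu))$ operations, a point $\mathbf z\ge0$ with*
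$$\mathbf c\cdot\mathbf z\le \mathrm{OPT}+\nu\|\mathbf c\|_\infty D,\qquad \|A\mathbf z-\mathbf a\|_1\le\nu\Big(D\sum_{i,j}|A_{ij}|+\|\mathbf a\|_1\Big).$$

**Corollary 2.3** *Let $\Psi:R^n\to R$ be a sum of $m\ge n$ terms. Suppose each term is the maximum of at most four affine functions whose coefficients are at most $K$ in absolute value, where $K\ge m+1$. In $O(m^\omega\log K)$ operations we can find $\mathbf v$ with*
$$\Psi(\mathbf v)\le\min_{\|\mathbf u\|_\infty\le K}\Psi(\mathbf u)+1/K .$$

**Proof:** For each term introduce a variable in $[-2K^3,2K^3]$ that is constrained to be at least each of its affine pieces. Minimize the sum of these variables subject to $\|\mathbf v\|_\infty\le K$. Shift the variables to be nonnegative, and give each inequality its own slack variable. The resulting program has full row rank, $O(m)$ variables, and $D=K^{O(1)}$.

For a suitable $\nu=K^{-O(1)}$, the objective gap and the total constraint violation are each at most $1/(2K)$. The value $\Psi(\mathbf v)$ is at most the sum of the new variables plus the total violation. ∎

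### 2.2. Parameters

For a sufficiently large absolute constant $c_0$, set
$$T=\Big\lceil\frac{100L}\epsilon\Big\rceil+1,\qquad \mu=\frac1{2nT},\qquad \lambda=\frac\mu{32n},\qquad J=\Big\lceil c_0\ln\frac{2nL}{\epsilon\beta\zeta}\Big\rceil,$$
$$\delta=\frac\epsilon{200J},\qquad q=\frac1{2J},\qquad \tau=\frac{q\beta^2\delta^2}{56J},\qquad N=\Big\lceil\frac{200nJ}{\tau\epsilon}\Big\rceil .$$

The algorithm has at most $T$ *phases*. Each phase draws $N=O(nJ^5/(\epsilon^3\beta^2))$ examples and runs $J$ *rounds*. Since $N$ grows only polynomially in $J$, we can choose $c_0$ so that
$$e^{J/15}\ge 16nNT/\zeta. \tag{1}$$
We also have $\ln(2N+1)\le J$ and $\epsilon N\ge10^4nJ$.

### 2.3. Sketch of the algorithm

**Definition 2.4** A vector $\mathbf g$ is *good* if $\mathrm{Prob}_\chi\{\mathbf g\cdot\mathbf x\le0\}<\epsilon$. Let $\mathbf x_1,\dots,\mathbf x_N$ be unit-length examples, before noise is applied. A set $U\subseteq\{1,\dots,N\}$ is *flat* if
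$$|U|\ge\epsilon N/24\qquad\text{and}\qquad\sum_{i\in U}\mathbf h\cdot\mathbf x_i\le\mu .$$

Most of the work lies in the next theorem, which we prove in Section 3.

**Theorem 2.5 (Flat Set Identification)** *Let $\chi$ be supported on unit vectors with $\mathbf h\cdot\mathbf x>0$, where $\|\mathbf h\|\le2$. There is a procedure that takes $N$ examples from $\tilde\chi$, performs $\tilde O(N^\omega)$ operations, and returns either a vector or a set of indices. With probability at least $1-(4NJ+2)e^{-J}$, its answer is a good vector or a flat set.*

Each phase applies this procedure to fresh examples, normalized in the current coordinates. A good vector ends the algorithm. Given a flat set, we contract the space along all of its members and begin a new phase.

## 3. Proof of the Flat Set Identification Theorem

We first explain the idea. Each example has a *scale* $M_i$, initially 1. A round finds a vector $\mathbf v$ for which the numbers $\mathbf v\cdot\mathbf x_i/M_i$ have very little negative mass. It then adds $|\mathbf v\cdot\mathbf x_i|$ to $M_i$. The sum of the vectors from all rounds therefore classifies correctly almost every example whose scale has doubled.

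To control the other examples, we make $\sum_i\mathbf h\cdot\mathbf x_i/M_i$ decrease by a constant factor in every round, until it is tiny. An example whose scale has not doubled must then lie very near the hyperplane.

The difficulty is that this sum may be dominated by a small, unknown part of the sample, and $\mathbf v$ must be large on that part. We choose $\mathbf v$ to minimize a convex function designed so that, if $\mathbf v$ were small there, a step in direction $\mathbf h$ would improve it.

### 3.1. Weights and heavy examples

We cannot average out the noise on an example that has too much influence. The following approximate $\ell_1$ Lewis weights detect such examples. The iteration is due to M. B. Cohen and Peng [13], and we include the short proof.

**Proposition 3.1** *Let $\mathbf f_k$ be at most $2N$ vectors that span $R^n$. In $\tilde O(Nn^{\omega-1})$ operations we can compute weights $w_k>0$ such that, for $Q=\sum_k\mathbf f_k\mathbf f_k^\top/w_k$,*
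$$\mathbf f_k^\top Q^{-1}\mathbf f_k\le4w_k^2\quad\text{for all }k,\qquad\qquad\sum_kw_k\le8n .$$

**Proof:** Write $Q(w)$ for the matrix defined by weights $w$, and let
$$\Gamma(w)_k=\max\Big\{1/N,\ \big(\mathbf f_k^\top Q(w)^{-1}\mathbf f_k\big)^{1/2}\Big\}.$$
If $w$ and $w'$ agree coordinatewise within a factor $\kappa\ge1$, then $\Gamma(w)$ and $\Gamma(w')$ agree within a factor $\sqrt\kappa$. The image of the all-ones vector has entries in $[1/N,1]$. Starting there, $\lceil\log_2\log_2N\rceil$ iterations give $w$ with $w/2\le\Gamma(w)\le2w$. Each iteration costs $O(Nn^{\omega-1})$.

The upper inequality gives the first claim. By the lower inequality, each $k$ has either $w_k\le2/N$ or $w_k\le4\mathbf f_k^\top Q^{-1}\mathbf f_k/w_k$. Since $\sum_k\mathbf f_k^\top Q^{-1}\mathbf f_k/w_k=n$, the weights sum to at most $4+4n\le 8n$. ∎

### 3.2. The procedure

The observed examples are $\tilde{\mathbf x}_i=y_i\mathbf x_i$. The signs $y_i$ have mean $\beta$ and are independent of each other and of the $\mathbf x_i$.

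Initially every example is *active* and has $M_i=1$. Repeat the following round $J$ times.

1. Form a row $\mathbf f_i=\mathbf x_i/M_i$ for each active example, and $n$ further rows $\lambda\mathbf e_1,\dots,\lambda\mathbf e_n$. Compute the weights of Proposition 3.1. Call an active example *light* if $w_i\le\tau$, and *heavy* otherwise. Let $I$ index the light examples, and let $O$ index all other rows.

2. Toss a coin for each of the $N$ examples, with heads probability $q$. Let $S$ consist of the light examples that get heads, and put
$$\hat{\mathbf m}=\frac1{q\beta}\sum_{i\in S}\frac{\tilde{\mathbf x}_i}{M_i}.$$

3. Writing $t_k=\mathbf f_k\cdot\mathbf v$, define the convex function
$$\Psi(\mathbf v)=\sum_{i\in I}\Big((1-2\delta)|t_i|+3\delta(|t_i|-1)_+\Big)+2\delta\sum_{k\in O}|t_k|-\hat{\mathbf m}\cdot\mathbf v .$$
Find $\mathbf v$ whose value exceeds the minimum of $\Psi$ over $\|\mathbf u\|_\infty\le3N/\lambda$ by at most $\delta/10$.

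4. Deactivate the heavy examples and the examples in $S$. For each example that remains active, add $|\mathbf v\cdot\mathbf x_i|$ to $M_i$.

At the end, let $U$ be the set of active examples with $M_i\le2$. If $|U|\ge\epsilon N/24$, return $U$. Otherwise return the sum $\mathbf g$ of the $J$ vectors found in Step 3.

The weights, the scales, and all terms of $\Psi$ other than $\hat{\mathbf m}\cdot\mathbf v$ are unchanged when $\mathbf x_i$ is negated. To compute them, the procedure uses whichever of $\pm\tilde{\mathbf x}_i$ has its first nonzero coordinate positive. This representative does not depend on $y_i$. Thus $y_i$ is read only when $i$ enters $S$, and $i$ is deactivated in the same round. In the analysis we orient the rows as written in Step 1.

Step 3 is an instance of Corollary 2.3 with $m=O(N)$ and $\log K=O(J)$. The whole procedure therefore takes $\tilde O(N^\omega)$ operations.

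### 3.3. Accuracy of the estimate

Call a round *accurate* if
$$\Big|\hat{\mathbf m}\cdot\mathbf u-\sum_{i\in I}\mathbf f_i\cdot\mathbf u\Big|\le\delta\sum_{k\in I\cup O}|\mathbf f_k\cdot\mathbf u|\qquad\text{for all }\mathbf u\in R^n. \tag{2}$$

**Proposition 3.2** *In each round, with probability at least $1-4Ne^{-J}$, inequality (2) holds even with $\delta/2$ in place of $\delta$.*

**Proof:** Condition on all the $\mathbf x_i$, on the coins of earlier rounds, and on the signs read so far. This fixes the rows, the weights and $I$. The signs of active examples have not been read. Hence the variables
$$\xi_i=\frac{y_i\,\mathbf 1[i\in S]}{q\beta}-1\qquad(i\in I)$$
are independent, with mean zero, variance at most $1/(q\beta^2)$, and absolute value at most $2/(q\beta)$.

Substituting $\mathbf u=Q^{-1}\sum_k\mathbf f_k(\mathbf f_k\cdot\mathbf u)/w_k$, the error in (2) becomes
$$\sum_{i\in I}\xi_i\,\mathbf f_i\cdot\mathbf u=\sum_k(\mathbf f_k\cdot\mathbf u)\sum_{i\in I}a_{ki}\xi_i,\qquad\text{where } a_{ki}=\frac{\mathbf f_i^\top Q^{-1}\mathbf f_k}{w_k}.$$
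The inner sums do not depend on $\mathbf u$, so it suffices to bound each of them by $\delta/2$.

By Cauchy–Schwarz and Proposition 3.1, $|a_{ki}|\le4w_i\le4\tau$. Moreover,
$$\sum_{i\in I}a_{ki}^2\le\frac\tau{w_k^2}\sum_{i\in I}\frac{(\mathbf f_i^\top Q^{-1}\mathbf f_k)^2}{w_i}\le\frac{\tau\,\mathbf f_k^\top Q^{-1}\mathbf f_k}{w_k^2}\le4\tau .$$
Bernstein's inequality now gives
$$\mathrm{Prob}\Big\{\Big|\sum_{i\in I}a_{ki}\xi_i\Big|>\frac\delta2\Big\}\le2\exp\Big(-\frac{\delta^2/4}{8\tau/(q\beta^2)+8\tau\delta/(3q\beta)}\Big)\le2e^{-J}.$$
There are at most $2N$ rows $k$, and a union bound finishes the proof. ∎

### 3.4. The effect of one round

**Proposition 3.3** *In an accurate round, the vector $\mathbf v$ minimizes $\Psi$ over all of $R^n$ to within $\delta/10$, and*
$$\sum_{i\in I}(\mathbf v\cdot\mathbf x_i)_-/M_i\le2\delta N .$$

**Proof:** Take any $\mathbf u$ and put $t_k=\mathbf f_k\cdot\mathbf u$. We use (2) together with the identities $|t|-t=2t_-$ and $|t|-(|t|-1)_+=\min\{|t|,1\}$. They give
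$$\begin{aligned}\Psi(\mathbf u)&\ge2\sum_{i\in I}(t_i)_--3\delta\sum_{i\in I}\min\{|t_i|,1\}+\delta\sum_{k\in O}|t_k|\\&\ge2\sum_{i\in I}(t_i)_--3\delta N+\delta\lambda\|\mathbf u\|_1 .\end{aligned}\tag{3}$$
So $\Psi$ is positive outside the box of Step 3, while $\Psi(\mathbf 0)=0$. The box therefore contains a global minimizer, which proves the first claim. The second follows from (3) and $\Psi(\mathbf v)\le\delta/10$. ∎

Define the potential
$$\Phi=\sum_{i\text{ active}}\frac{\mathbf h\cdot\mathbf x_i}{M_i}.$$

**Proposition 3.4** *An accurate round that starts with potential $\Phi$ ends with potential at most $\frac{14}{15}\Phi+\frac4{15}\lambda\|\mathbf h\|_1$.*

**Proof:** Let $t_k=\mathbf f_k\cdot\mathbf v$ and $\rho_k=|\mathbf f_k\cdot\mathbf h|$. Put
$$\Phi'=\sum_{k\in I\cup O}\rho_k=\Phi+\lambda\|\mathbf h\|_1 .$$
Call a light example *stalled* if $|t_i|\le1/2$. Let $\Phi_0$ be the sum of $\rho_i$ over the stalled examples.

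We compare $\mathbf v$ with $\mathbf v+\theta\mathbf h$, where $\theta=1/(2\Phi')$. Each $t_k$ moves by $\theta\rho_k\le1/2$. In particular, the term $(|t_i|-1)_+$ stays zero for every stalled example. Since $\mathbf f_i\cdot\mathbf h=\rho_i$ for $i\in I$, inequality (2) gives
$$\hat{\mathbf m}\cdot\mathbf h\ge\sum_{i\in I}\rho_i-\delta\Phi'.$$

We can now bound $\Psi(\mathbf v+\theta\mathbf h)-\Psi(\mathbf v)$ by a linear combination of the numbers $\theta\rho_k$, with the following coefficients:

- $(1-2\delta)-1+\delta=-\delta$ for a stalled example;
- $(1-2\delta)+3\delta-1+\delta=2\delta$ for any other light example;
- $2\delta+\delta=3\delta$ for a row in $O$.

By the first part of Proposition 3.3,
$$-\frac\delta{10}\le\Psi(\mathbf v+\theta\mathbf h)-\Psi(\mathbf v)\le\theta\delta\,(3\Phi'-4\Phi_0).$$
Substituting the value of $\theta$ yields $\Phi_0\le\frac45\Phi'$.

In Step 4 no term of the potential increases. An active example that is not stalled is either deactivated or has its scale multiplied by $1+|t_i|>3/2$. The new potential is therefore at most
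$$\Phi_0+\tfrac23(\Phi-\Phi_0)\le\tfrac23\Phi+\tfrac4{15}\Phi'=\tfrac{14}{15}\Phi+\tfrac4{15}\lambda\|\mathbf h\|_1 .\qquad∎$$

### 3.5. Obtaining a flat set or a good vector

By Proposition 3.2, all $J$ rounds are accurate except with probability $4NJe^{-J}$. Assume that they are.

**The procedure returns $U$.** Initially $\Phi\le2N$, and we have $\|\mathbf h\|_1\le2n$. By Proposition 3.4 and (1), the final potential is at most
$$2Ne^{-J/15}+4\lambda\|\mathbf h\|_1\le\mu/4+\mu/4 .$$
The members of $U$ are active and have $M_i\le2$. Hence $\sum_{i\in U}\mathbf h\cdot\mathbf x_i\le\mu$, and $U$ is flat.

**The procedure returns $\mathbf g$.** Let $Z$ be the set of examples whose $J$ coins all show tails. Each example belongs to $Z$ independently with probability $(1-q)^J\ge1/2$. Thus $|Z|\ge N/4$, except with probability $e^{-N/8}\le e^{-J}$.

The set $Z$ is independent of the $\mathbf x_i$, so Proposition 2.1 applies to its examples. Except with a further probability $4(2N+1)^ne^{-\epsilon N/64}\le e^{-J}$, every vector that is not good errs on at least $\epsilon N/8$ of them.

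It remains to count the $i\in Z$ with $\mathbf g\cdot\mathbf x_i\le0$. No member of $Z$ ever enters $S$, so there are three cases.

1. *The example was heavy in some round.* A round has at most $8n/\tau$ heavy examples. Their total number is at most $8nJ/\tau\le\epsilon N/25$.

2. *The example is in $U$.* Since $\mathbf g$ was returned, $|U|<\epsilon N/24$.

3. *The example is active at the end, with final scale $M_i>2$.* Let $\mathbf v_j$ be the vector of round $j$, and let $M_{ij}\le M_i$ be the scale at the start of that round. We have $\sum_j|\mathbf v_j\cdot\mathbf x_i|=M_i-1$ and $\sum_j\mathbf v_j\cdot\mathbf x_i\le0$. Therefore
$$\sum_j\frac{(\mathbf v_j\cdot\mathbf x_i)_-}{M_{ij}}\ge\frac{M_i-1}{2M_i}\ge\frac14 .$$
Such an example was light in every round. By Proposition 3.3, there are at most $4\cdot2\delta NJ=\epsilon N/25$ of them.

The three counts sum to less than $\epsilon N/8$, so $\mathbf g$ is good. Theorem 2.5 follows. ∎

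### 3.6. When the noise level is unknown

Suppose we know only a lower bound $\beta_0\le\beta$. Compute the parameters of Section 2.2 from $\beta_0$; Proposition 3.2 remains valid.

Now let Step 2 use a guess $\beta'$ with $|\beta/\beta'-1|\le\delta/4$. The relative error in (2) is then at most $(1+\delta/4)\delta/2+\delta/4\le\delta$, and (2) is the only property of $\hat{\mathbf m}$ that the correctness proof uses. A geometric grid of $\tilde O(1/\epsilon)$ guesses contains such a $\beta'$.

Run the whole algorithm for each guess. Among the outputs, keep the one with the largest average of $\mathrm{sgn}(\mathbf g\cdot\tilde{\mathbf x})$ on $\tilde O((\epsilon\beta_0)^{-2})$ fresh examples, where $\mathrm{sgn}(0)=0$. For a vector of error $p$, the expectation of this average lies between $\beta(1-2p)$ and $\beta(1-p)$. Estimating each expectation to within $\epsilon\beta_0/2$ thus selects a vector of error less than $3\epsilon$.

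## 4. Employing Flat Sets to Rescale

The algorithm maintains an invertible matrix $B$, initially the identity $\mathrm{Id}$. It runs at most $T$ phases of the following form.

1. Draw $N$ examples from $\tilde\chi$ and apply the map $\mathbf x\mapsto B\mathbf x/\|B\mathbf x\|$. Run the procedure of Theorem 2.5 on the images.

2. If the procedure returns a vector $\mathbf g$, output $B^\top\mathbf g$ and stop.

3. If it returns a set $U$, use the transformed examples to form
$$A=\mathrm{Id}+4n^2\sum_{i\in U}\mathbf x_i\mathbf x_i^\top .$$
Factor $A=R^\top R$, and replace $B$ by $R^{-\top}B$.

The map in Step 1 commutes with negation, so the transformed examples again have noise level $\Delta$. Their target vector is $\mathbf h_B=B^{-\top}\mathbf h$. The matrix $A$ can be computed from the noisy examples, because it does not depend on their signs.

We first show that contracting a flat set also contracts a comparable part of the distribution.

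**Proposition 4.1** *In a given phase, the following holds with probability at least $1-e^{-J}$. For every $U$ with $|U|\ge\epsilon N/24$, the corresponding matrix $R$ satisfies*
$$\mathrm{Prob}_{\mathbf x\in\chi}\big\{\|R^{-\top}B\mathbf x\|\le\tfrac12\|B\mathbf x\|\big\}\ge\epsilon/50 .$$

**Proof:** We work with the transformed distribution and its examples $\mathbf x_i$. For a set $H$ of at most $n$ indices, let
$$P_H=\Big\{\sum_{i\in H}a_i\mathbf x_i:\ |a_i|\le1\Big\}.$$
Condition on the examples in $H$, and suppose that $P_H$ has probability less than $\epsilon/50$. By the Chernoff bound, the probability that $\epsilon N/25$ or more of the other examples fall in $P_H$ is at most $e^{-\epsilon N/150}$.

We have $\epsilon N/24-n\ge\epsilon N/25$ and $(N+1)^ne^{-\epsilon N/150}\le e^{-J}$. So, with the stated confidence, every $P_H$ that contains at least $\epsilon N/24$ examples has probability at least $\epsilon/50$.

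Given $U$, choose $H\subseteq U$ to index a basis of maximum volume for the span of $\{\mathbf x_i:i\in U\}$. This choice is needed only in the analysis. By Cramer's rule, $P_H$ contains every example of $U$. Hence it has probability at least $\epsilon/50$.

For $i\in U$ we have $A\succeq4n^2\mathbf x_i\mathbf x_i^\top$, and so
$$\|R^{-\top}\mathbf x_i\|^2=\mathbf x_i^\top A^{-1}\mathbf x_i\le\frac1{4n^2}.$$
By the triangle inequality, $R^{-\top}$ maps every point of $P_H$ to a vector of length at most $1/2$. The transformed distribution consists of unit vectors, and the claim follows. ∎

**Proof of Theorem 1.1.**

*Correctness.* Call a phase *successful* if the conclusions of Theorem 2.5 and Proposition 4.1 hold in it. A successful phase that rescales replaces $\mathbf h_B$ by $R\mathbf h_B$, and flatness gives
$$\|R\mathbf h_B\|^2=\|\mathbf h_B\|^2+4n^2\sum_{i\in U}(\mathbf h_B\cdot\mathbf x_i)^2\le\|\mathbf h_B\|^2+\frac1{T^2}.$$
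Thus $\|\mathbf h_B\|\le2$ as long as all phases so far were successful, and Theorem 2.5 applies to the next phase.

By (1) and $J\le N$, the probability that some phase is unsuccessful is at most $T(4NJ+3)e^{-J}\le\zeta$. If a successful phase returns $\mathbf g$, then $B^\top\mathbf g$ is good for $\chi$, since $(B^\top\mathbf g)\cdot\mathbf x=\mathbf g\cdot B\mathbf x$.

*Number of phases.* Suppose all phases are successful. Let $X=\{\mathbf x:\mathbf h\cdot\mathbf x\ge\sigma\|\mathbf x\|\}$, and define
$$V=\mathop{\mathrm E}_{\mathbf x\in\chi}\Big\{\mathbf 1[\mathbf x\in X]\,\log_2\frac{2\|B\mathbf x\|}{\sigma\|\mathbf x\|}\Big\}.$$
Initially $V\le L$. On $X$ we have $\sigma\|\mathbf x\|\le\mathbf h_B\cdot B\mathbf x\le2\|B\mathbf x\|$, so $V$ is never negative.

Since $A\succeq\mathrm{Id}$, a rescaling never increases any $\|B\mathbf x\|$. By Proposition 4.1, it halves $\|B\mathbf x\|$ on a subset of $X$ of probability at least $\epsilon/50-\epsilon/100$. Each rescaling therefore lowers $V$ by at least $\epsilon/100$. There are at most $100L/\epsilon<T$ rescalings, so some phase outputs a vector.

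*Running time.* A phase uses $N$ examples. It spends $O(Nn^{\omega-1})$ operations transforming them and updating $B$, and $\tilde O(N^\omega)$ in the procedure. Multiplying by $T$ gives the stated bounds. ∎

**A variant for small $\epsilon$.** The randomized algorithm of [5] solves an $m\times n$ $\ell_1$-regression problem with entries bounded by $K$, to additive error $1/K$, in $\tilde O((mn+n^{2.5})\log K)$ operations with high probability.

Step 3 of a round can be put in this form. Write $(|t|-1)_+=\frac12(|t-1|+|t+1|)-1$. Replace $-\hat{\mathbf m}\cdot\mathbf v$ by $|K-\hat{\mathbf m}\cdot\mathbf v|-K$, with $K$ large enough to bound $|\hat{\mathbf m}\cdot\mathbf v|$ on the box. This leaves $\Psi$ unchanged on the box and does not decrease it elsewhere. The operation count of Theorem 1.1 then becomes
$$\tilde O\Big(\frac{n^{2.5}L}\epsilon+\frac{n^\omega L}{\epsilon^4\beta^2}\Big).$$

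## 5. Linear Systems Reduce to Learning

One might hope that allowing a constant error makes the problem cheaper than dense linear algebra. The next proposition rules this out, even without noise.

**Proposition 5.1** *Suppose a learner finds, with probability $0.9$, a good vector for $\epsilon=1/4$ in $\mathcal T(n,L)$ operations. Let $G$ be an $n\times n$ matrix with $\|G\|\le1$ and $\|G^{-1}\|\le\kappa$. Let $\|\mathbf c\|=1$ and $0<\theta<1$. Then, with probability $0.8$, we can find $\mathbf u$ with $\|G\mathbf u-\mathbf c\|<\theta$ in*
$$O\big(\mathcal T(n+1,\,O(\log(2n\kappa/\theta)))\big)+n^2\,\mathrm{polylog}(n)$$
*operations.*

**Proof:** Pad vectors with zeros to a length that is a power of two. Stack $\mathrm{polylog}(n)$ matrices $WD_j$, where $W$ is the $\pm1$ Walsh–Hadamard matrix and the $D_j$ are independent diagonal matrices with standard Gaussian entries. Let $\mathbf a_1,\dots,\mathbf a_m$ be the rows.

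Cherapanamjeri and Nelson [10] prove the following for any fixed 1-Lipschitz function $f$, and any constant accuracy and confidence. Simultaneously for all unit vectors $\mathbf z$, the average of $f(\mathbf a_k\cdot\mathbf z)$ over $k$ approximates the expectation of $f$ under the standard Gaussian.

Take $f(t)=\min\{|t|,1\}$, whose expectation exceeds $0.63$. With probability $0.9$, all these averages are at least $0.6$ and all $\|\mathbf a_k\|$ are polynomially bounded. It follows that, for every $\mathbf z$, at least half of the indices $k$ satisfy $|\mathbf a_k\cdot\mathbf z|\ge\|\mathbf z\|/5$.

Let $F$ be the $n\times(n+1)$ matrix $[G,\,-\mathbf c]$. The fast Walsh–Hadamard transform computes all the vectors $F^\top\mathbf a_k$ in $n^2\,\mathrm{polylog}(n)$ operations. Let $\chi$ be uniform on the $2m$ points
$$\pm F^\top\mathbf a_k+\tfrac\theta5\,\mathbf e_{n+1}.$$
The vector $\mathbf h=(G^{-1}\mathbf c,1)$ has inner product $\theta/5$ with each of them. So the separation parameter is at least $\theta/\mathrm{poly}(n,\kappa)$.

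Let $\mathbf g$ be good for $\chi$. For more than half of the indices $k$, it is correct on both points, which means $|\mathbf a_k\cdot F\mathbf g|<\theta g_{n+1}/5$. One of these indices also has $|\mathbf a_k\cdot F\mathbf g|\ge\|F\mathbf g\|/5$. Hence $g_{n+1}>0$ and $\|F\mathbf g\|<\theta g_{n+1}$. Take $\mathbf u=(g_1,\dots,g_n)/g_{n+1}$. ∎

Thus no learner that outputs a perceptron in time polynomial in $L$ has a smaller exponent of $n$ than the best solver for dense linear systems of polynomial condition number.

## 6. Summary and relation to previous work

Cohen [11] reduces the noisy problem to finding one *witness*, a valid constraint that the current vector violates. We reduce it to finding one flat set, which supplies $\Omega(\epsilon N)$ two-sided constraints on $\mathbf h$ together. Two devices come from her paper: dividing examples by their inner products with a candidate vector, and overcompensating slightly for the noise.

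Cancelling noise by averaging goes back to Bylander [7]. The part $(1-2\delta)\sum_i|t_i|-\hat{\mathbf m}\cdot\mathbf v$ of our objective is a form of the leaky ReLU loss used in [16, 9, 8]. What we add is the hinge term and the accumulating scales. They yield Proposition 3.4, in which one linear program gives a constant factor of progress regardless of the dimension.

The outer loop follows the rescaling approach of Dunagan and Vempala [19]. Rescaling along many directions at once was developed for noise-free feasibility by Dadush, Végh, and Zambelli [14] and by Hoberg and Rothvoss [20], who measure progress by volume. Our flat sets contain a fixed fraction of the sample. This lets us measure progress by the average logarithmic length of an example, and removes the factor $n$ from the number of phases.

Discarding heavy examples plays the role of the outlier removal of [3]. The change of density in Proposition 3.2 follows Talagrand [22] and [13]. Proposition 4.1 combines the sample compression argument of Littlestone and Warmuth [21] with barycentric spanners [2].

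## 7. Discussion

**Accuracy and sample size.** Our improvement concerns the dependence of the running time on $n$ and $L$. The powers of $1/\epsilon$ are probably not optimal. The sample bound of [9] is better in $\epsilon$, and that of [17] has no factor $L$. It would be interesting to obtain these features at our running time.

**Numerical precision.** Theorem 1.1 counts arithmetic operations, as do the noise-free bounds we compare it with. We have not analyzed its bit complexity. The count also grows with $L$, so the algorithm is not strongly polynomial. A recent strongly polynomial algorithm for linear programming [23] has a far larger exponent.

**Non-uniform noise.** Inequality (2) needs the noise level to be nearly the same on all examples. If it is only bounded above, a vector can offset its errors by gains on unusually clean examples, and the proof of Proposition 3.3 breaks down. We do not know whether the guarantee of [9] for such noise can be reached in $\tilde O(n^\omega L)$ operations for fixed $\epsilon$.
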